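\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\fnp}{\mathrm{FNP}}

\title{A Short Proof of Optimality in Sequential Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{CA17} that the online procedure LORD reaches the selection boundary of the Benjamini--Hochberg procedure in a sparse location mixture. The proof rests on a deterministic observation: the level of LORD cannot fall below a small threshold until a long run of P-values has exceeded that threshold. A union bound shows that such a run is unlikely to occur anywhere in the stream. The same reasoning shows that LOND reaches the boundary as well, which answers a question raised by these authors.
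\end{abstract}

\section{Introduction}

In online multiple testing, null hypotheses $\bbH_1,\bbH_2,\dots$ are presented one at a time with P-values $P_1,P_2,\dots$, and each must be accepted or rejected before the next is seen. The LORD and LOND procedures of \citet{JM15} were designed to limit false discoveries under this constraint. \citet{CA17,CA21} studied their power when the signals are sparse.\footnote{All numbering and comparisons refer to the 2017 arXiv version.} Their main theorem says that LORD loses nothing, to first order, against the static method of \citet{BH95}, henceforth BH. We reprove this theorem by showing that, with probability tending to one, LORD rejects every hypothesis whose P-value is below a suitable deterministic threshold. The proof uses no result from the literature.

\subsection{The risk of a procedure}

Let $\F_n\subset[n]:=\{1,\dots,n\}$ index the false nulls among the first $n$ hypotheses, and put $m=|\F_n|$. For a given procedure, let $D(i)$ count the rejections up to time $i$, with $D(0)=0$. Let $V$ be the number of true nulls rejected by time $n$, and $W$ the number of false nulls accepted, so that $D(n)=V+m-W$. The false discovery and false non-discovery proportions are
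\begin{equation}
\fdp_n=\frac{V}{V+m-W},\qquad \fnp_n=\frac{W}{m},
\end{equation}
where $0/0=0$. Their expectations are denoted $\fdr_n$ and $\fnr_n$, and the risk is $\fdr_n+\fnr_n$.

\subsection{Related work}

Online control of false discoveries goes back to the alpha-investing rule of \citet{FS08}, which was generalized by \citet{AR14}. \citet{JM15,JM18} prove error guarantees for LORD and LOND, and give lower bounds on their discovery rates when the proportion of signals is fixed. \citet{MBR23} also study LORD in a fixed mixture, with a view to confidence envelopes for the FDP. \citet{HZKW26} examine the loss of power that follows a long stretch of true nulls.

The closest work is \citep{CA17}, whose argument is the only one we know for the sparse model. It treats the discoveries of LORD as a renewal process. The truncated mean of an inter-discovery time is bounded by summing its tail over two ranges. Markov's inequality is then applied, and the FNR is decomposed along the inter-discovery intervals. This requires passing from the interval of a given rank to the interval that covers a given time, a delicate step because the latter is length-biased. None of these steps is needed here. The only property of LORD that enters the bound on the FNR is Proposition~\ref{prp:LORD}, which involves no probability and is proved in three sentences.

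The tools are familiar ones. Comparison with a deterministic threshold is standard in the analysis of BH; see \citep{GW02,RRJW17}. An exponential bound on the probability that LORD makes $k$ acceptances in a row after a discovery appears in \citep[Section~4]{JM18} and in \citep{CA17}. A union bound over windows is the usual way to bound the longest run in coin tossing, as in \citep{ER70}. Our bound on $\E V$ is the marginal FDR bound of \citet{JM15}, derived by summing the levels as in \citep{RYWJ17}. What we add is the pathwise comparison in Propositions~\ref{prp:LORD} and~\ref{prp:LOND}, which reduces the study of both procedures to one event about runs of P-values.

\subsection{Content}

Section~\ref{sec:methods} defines the two procedures and Section~\ref{sec:models} the model. The theorem on LORD is stated in Section~\ref{sec:LORD}, and the improved bound for LOND in Section~\ref{sec:LOND}. Section~\ref{sec:proofs} contains the proofs.

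\section{Methods}\label{sec:methods}

Both procedures reject $\bbH_i$ when $P_i\le\alpha_i$, where the level $\alpha_i$ is a function of $P_1,\dots,P_{i-1}$. Both take as input a nominal FDR level $q>0$ and a sequence
\begin{equation}\label{lambda}
\lambda_i\ge0,\qquad \sum_{i=1}^\infty\lambda_i=q.
\end{equation}

\subsection{The LORD method}

LORD runs through the sequence \eqref{lambda} and starts it afresh after each discovery. If $t_i$ is the time of the last rejection strictly before $i$, with $t_i=0$ when there is none, then
\begin{equation}\label{LORD}
\alpha_i=\lambda_{i-t_i}.
\end{equation}

\subsection{The LOND method}

LOND never restarts the sequence, but scales it up as discoveries accumulate:
\begin{equation}\label{LOND}
\alpha_i=\lambda_i\,(D(i-1)+1).
\end{equation}

\section{Models}\label{sec:models}

Let $\Phi$ be a known continuous distribution function and write $\bar\Phi=1-\Phi$. The test statistics and P-values are
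\begin{equation}
X_i=Z_i+\mu\,\mathbb{I}\{i\in\F_n\},\qquad P_i=\bar\Phi(X_i),\qquad i\in[n],
\end{equation}
where $Z_1,\dots,Z_n$ are IID with law $\Phi$ and independent of $\F_n$. The false nulls make up a random fraction $\eps$ of the hypotheses. This is commonly understood in one of two ways, and our results hold for both:
\begin{itemize}
\item[(A)] each index belongs to $\F_n$ with probability $\eps$, independently of the others;
\item[(B)] $\F_n$ is uniform among the subsets of $[n]$ of size $m$, where $m$ is $\eps n$ rounded up or down.
\end{itemize}

As in \citep{AC17,CA17}, only the right tail of $\Phi$ is restricted.

\begin{Def}\label{def:AGG}
We call $\Phi$ asymptotically generalized Gaussian (AGG) with exponent $\gamma>0$ if $\log\bar\Phi(x)\sim-x^\gamma/\gamma$ as $x\to\infty$.
\end{Def}

The standard normal law has $\gamma=2$ and the standard double-exponential law has $\gamma=1$. Sparsity and signal strength are calibrated as in \citep{I97,DJ04}:
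\begin{equation}\label{n-mu}
\eps=n^{-\beta},\qquad \mu=(\gamma r\log n)^{1/\gamma},
\end{equation}
with $\beta\in(0,1)$ and $r>0$ fixed. For $\gamma\ge1$, \citet{AC17} show that the risk of any threshold procedure tends to one if $r<\beta$, and that the risk of BH, with $q\to0$ slowly, tends to zero if $r>\beta$. The line $r=\beta$ is therefore called the static selection boundary. It serves here only as a benchmark.

\section{Performance analysis}

The level $q=q(n)>0$ may vary with $n$, provided that
\begin{equation}\label{q}
n^a q\to\infty\quad\text{for every fixed } a>0.
\end{equation}
We consider sequences \eqref{lambda} such that, for some $\nu>1$ and $c>0$ not depending on $n$,
\begin{equation}\label{decay}
\lambda_i\ge c\,q\,i^{-\nu}\quad\text{for all } i\ge1.
\end{equation}
The choice $\lambda_i\propto i^{-\nu}$ is the case of equality, with $1/c=\sum_{i\ge1} i^{-\nu}$.

\subsection{The performance of LORD}\label{sec:LORD}

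For $\gamma\ge1$ and $\lambda_i\propto i^{-\nu}$, the following is Theorem~1 of \citep{CA17}.

\begin{thm}[Performance bound for LORD]\label{thm:LORD}
In the AGG model \eqref{n-mu} with exponent $\gamma>0$, let LORD be run with $q$ and $(\lambda_i)$ satisfying \eqref{lambda}, \eqref{q} and \eqref{decay}. If $r>\nu\beta$, then $\fnr_n\to0$ as $n\to\infty$. If in addition $q\to0$, the risk tends to zero.
\end{thm}

\begin{rem}\label{rem:adapt}
Let $\lambda_i=qw_i$, where $(w_i)$ is a fixed positive sequence with sum one such that $i^\nu w_i\to\infty$ for every $\nu>1$. An example is $w_i\propto 1/(i\log^2(i+1))$. Then \eqref{decay} holds for every $\nu>1$, with $c=\inf_i i^\nu w_i$, so the conclusions hold whenever $r>\beta$. This recovers the adaptive version in Remark~4 of \citep{CA17}.
\end{rem}

\subsection{The performance of LOND}\label{sec:LOND}

For LOND the same argument gives more than the earlier analysis.

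\begin{thm}[Performance bound for LOND]\label{thm:LOND}
In the AGG model \eqref{n-mu} with exponent $\gamma>0$, let LOND be run with $q$ and $(\lambda_i)$ satisfying \eqref{lambda}, \eqref{q} and \eqref{decay}. If $r>\beta+\nu-1$, then $\fnr_n\to0$ as $n\to\infty$. If in addition $q\to0$, the risk tends to zero.
\end{thm}

Theorem~2 of \citep{CA17} requires $r>\beta+\nu-1+(\nu^{1/\gamma}-r^{1/\gamma})^\gamma$. For $r<1$ the last term does not vanish as $\nu\downarrow1$, and the authors leave open whether LOND reaches the static boundary. Theorem~\ref{thm:LOND} removes that term.

\begin{rem}
With a sequence as in Remark~\ref{rem:adapt}, Theorem~\ref{thm:LOND} applies whenever $r>\beta$. Thus LOND reaches the static boundary, without knowledge of $\beta$ or $r$.
\end{rem}

\section{Proofs}\label{sec:proofs}

We start with two estimates that do not involve any procedure. Fix $b\in(\beta,1)$ and $s\in(0,r)$, and set
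\[
k=\lceil n^b\rceil,\qquad u=n^{-s},\qquad S=\{i\in\F_n: P_i\le u\}.
\]
A \emph{window} is a set of $k$ consecutive indices in $[n]$. Let $\Omega$ be the event that $S$ meets every window.

\paragraph{Most false nulls are in $S$.}
Given $\F_n$, its elements belong to $S$ independently, each with probability $p=\P(\bar\Phi(Z_1+\mu)\le u)$. Fix $\theta\in(0,1)$ with $\theta^\gamma r>s$. By Definition~\ref{def:AGG}, $\bar\Phi(\theta\mu)=n^{-\theta^\gamma r+o(1)}\le u$ for large $n$. Since $\mu\to\infty$,
\begin{equation}\label{p}
p\ge\P(Z_1+\mu\ge\theta\mu)\to1.
\end{equation}

\paragraph{The event $\Omega$ is likely.}
Under (A), $S$ misses a given window with probability $(1-\eps p)^k$. Under (B), $|S|$ is binomial with parameters $(m,p)$, and given its size, $S$ is a sample without replacement from $[n]$. It therefore misses the window with probability at most $\E[(1-k/n)^{|S|}]=(1-pk/n)^m$, where $m\ge\eps n/2$. In both cases the probability is at most $e^{-\eps pk/2}$. There are at most $n$ windows and $\eps k\ge n^{b-\beta}$, so
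\begin{equation}\label{Omega}
\P(\Omega^c)\le n\,e^{-\eps pk/2}\to0.
\end{equation}

\medskip
Now suppose that, on $\Omega$, a procedure has $\alpha_i\ge u$ for all $i\in[n]$. On $\Omega$ it rejects all of $S$, and hence
\begin{equation}\label{fnr}
\fnr_n\le\E\bigg[\frac{|\F_n\setminus S|}{|\F_n|}\bigg]+\P(\Omega^c)\le 1-p+n\,e^{-\eps pk/2}\to0.
\end{equation}

\subsection{Significance levels (LORD)}

The next statement holds for any sequence of P-values.

\begin{prp}\label{prp:LORD}
Suppose that every window contains an index whose P-value is at most $u$. If $\lambda_1,\dots,\lambda_k\ge u$, then LORD has $\alpha_i\ge u$ for all $i\in[n]$.
\end{prp}

\begin{proof}
If $\alpha_i=\lambda_{i-t_i}<u$, then $i-t_i>k$. The hypotheses with indices $t_i+1,\dots,t_i+k$ were therefore all accepted, at the levels $\lambda_1,\dots,\lambda_k\ge u$. So every P-value in this window exceeds $u$, a contradiction.
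\end{proof}

\subsection{Proof of Theorem~\ref{thm:LORD}}

Since $r>\nu\beta$, we can choose $b\in(\beta,1)$ and $s$ with $\nu b<s<r$. By \eqref{decay} and \eqref{q}, for large $n$,
\[
\min_{j\le k}\lambda_j\ge c\,q\,(2n^b)^{-\nu}\ge n^{-s}=u.
\]
Proposition~\ref{prp:LORD} thus applies on $\Omega$, and \eqref{fnr} gives $\fnr_n\to0$.

For the statement on the risk, \citet{CA17} quote the FDR control of LORD. A direct bound is enough. The discoveries cut $[n]$ into at most $D(n)+1$ stretches, and on each the levels sum to at most $q$. Hence
\begin{equation}\label{budget}
\sum_{i=1}^n\alpha_i\le q\,(D(n)+1)\le q\,(V+m+1).
\end{equation}
Given $\F_n$, a null P-value $P_i$ is uniform and independent of $\alpha_i$, so $\E[V\mid\F_n]\le\E[\sum_{i\le n}\alpha_i\mid\F_n]$. For $q<1$, this and \eqref{budget} yield
\[
\E[V\mid\F_n]\le\frac{q\,(m+1)}{1-q}.
\]
If $m\ge1$, adding $W$ to the numerator and the denominator of $\fdp_n$ gives
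\[
\fdp_n\le\frac{V+W}{V+m}\le\fnp_n+\frac{2V}{m+1}.
\]
The last bound also holds if $m=0$, since then $\fdp_n\le V$. Taking expectations,
\begin{equation}\label{fdr}
\fdr_n\le\fnr_n+\frac{2q}{1-q},
\end{equation}
so the risk tends to zero when $q\to0$. \qed

\subsection{Significance levels (LOND)}

The counterpart of Proposition~\ref{prp:LORD} is also deterministic.

\begin{prp}\label{prp:LOND}
Suppose that every window contains an index whose P-value is at most $u$. If $i\lambda_i\ge ku$ for all $i\in[n]$, then LOND has $\alpha_i\ge u$ for all $i\in[n]$.
\end{prp}

\begin{proof}
We use induction on $i$. Assume that $\alpha_j\ge u$ for all $j<i$, which is vacuous for $i=1$. The set $\{1,\dots,i-1\}$ contains $\lfloor(i-1)/k\rfloor$ disjoint windows, and each of them then contains a discovery. Hence $D(i-1)+1\ge\lfloor(i-1)/k\rfloor+1\ge i/k$, and \eqref{LOND} gives $\alpha_i\ge i\lambda_i/k\ge u$.
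\end{proof}

\subsection{Proof of Theorem~\ref{thm:LOND}}

Since $r>\beta+\nu-1$, we can choose $b\in(\beta,1)$ and $s$ with $b+\nu-1<s<r$. By \eqref{decay} and \eqref{q}, for large $n$,
\[
\min_{i\le n}\,i\lambda_i\ge c\,q\,n^{1-\nu}\ge 2n^{b-s}\ge ku.
\]
Proposition~\ref{prp:LOND} thus applies on $\Omega$, and \eqref{fnr} gives $\fnr_n\to0$. LOND also satisfies \eqref{budget}, because $\alpha_i\le\lambda_i(D(n)+1)$ for $i\le n$. So \eqref{fdr} follows as before, and the risk tends to zero when $q\to0$. \qed

\end{document}
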